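\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the $L_1$ rate of the linear programming
estimator for smooth periodic frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the almost sure $L_1$ bound of
Nazin and Girard for their linear programming estimator of a periodic
frontier with H\"older continuous derivative. It uses one union bound and
piecewise linear interpolation, and it gives a smaller constant. The
original statement needs a correction: it allows bandwidths for which the
constraint on the second derivative is too tight, and we show that it is
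then false. We prove it under a bandwidth condition that is weaker than the
one tacitly used in the original proof, and is sharp when the derivative is
Lipschitz. For all other H\"older exponents, the rate is obtained without
any added condition.
\end{abstract}

\section{Introduction}

Frontier estimation asks for the function $f$ that bounds the set
$S=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\}$, when only a random sample from
$S$ is observed. The problem goes back to {\sc Geffroy}~\cite{Gef}, and its
minimax theory is presented in {\sc Korostelev} \& {\sc
Tsybakov}~\cite{KT}.

One family of methods fits, in each window, the lowest polynomial lying
above the data; see {\sc Hall} {\it et al.}~\cite{HPS}, {\sc Hall} \& {\sc
Van Keilegom}~\cite{HVK}, {\sc Jirak} {\it et al.}~\cite{JMR} and {\sc
Drees} {\it et al.}~\cite{DNS}. Another, introduced by {\sc Bouchard} {\it
et al.}~\cite{BGIN}, solves a single linear program (LP) for a mixture of
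kernels of least area above the data. {\sc Girard} {\it et al.}~\cite{GIN}
obtained in this way the $L_1$ rate $(\log N/N)^{\beta/(1+\beta)}$, minimax
up to the logarithm, for smoothness $\beta\le1$. {\sc Nazin} \& {\sc
Girard}~\cite{NG} treated periodic frontiers with $1<\beta\le2$. Their
proof is the only one we know for this estimator. It builds a feasible
point by quadratic Lagrange interpolation and estimates three orders of
derivatives in turn. It then bounds the estimator from below by a five-term
decomposition, which requires two regularity lemmas.

We keep the plan of \cite{BGIN,GIN,NG}: an upper bound on the area,
obtained from a slightly raised frontier, is combined with a pointwise
lower bound. Each half is replaced by a shorter argument.
\begin{itemize}
\item For the upper bound, we integrate a raised moving average of $f$
against the hat functions of the sample. These weights are nonnegative and
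have the right sum by construction, and one identity controls all three
orders of derivatives. The device is the linear binning of kernel
smoothing, see {\sc Hall} \& {\sc Wand}~\cite{HW}; related trapezoidal
weights appear in~\cite{GIN}.
\item For the lower bound, each tangent of the estimator at a sample
abscissa passes above two observations close to the frontier, one on either
side, so its slope is irrelevant. This kind of reasoning is familiar for
local envelope estimators \cite{HVK,JMR,DNS}. Here it makes both regularity
lemmas unnecessary.
\end{itemize}

Theorem~1 of \cite{NG} cannot be proved exactly as printed, because its
hypotheses allow the estimator to be inconsistent. (Numbers quoted
from~\cite{NG} refer to the arXiv version.) We supply the missing bandwidth
condition, prove the stated bound under it, and show by examples that for
no $\beta$ can it simply be omitted. The examples play no part in the
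proof.

Section~\ref{sec:problem} recalls the estimator, and
Section~\ref{sec:prelim} lists the assumptions and tools. The results are
stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:concl}, and
proved in the Appendix.

\section{Problem statement and boundary estimator}\label{sec:problem}

Let $f:\R\to(0,\infty)$ be $1$-periodic, let $C_f=\int_0^1f$, and let
$(X_i,Y_i)$, $i=1,\dots,N$, be independent and uniform on $S$. As
in~\cite{NG}, the sample is continued periodically: the \emph{extended
sample} consists of all points $(X_i+k,Y_i)$, $k\in\Z$. Norms are taken
over one period.

Given a probability density $K$ supported on $[-1,1]$ and a bandwidth
$h=h_N\in(0,1/2)$, put
\[
K_h(x)=\sum_{k\in\Z}\frac1h K\Big(\frac{x+k}{h}\Big),\qquad
F_\alpha(x)=\sum_{i=1}^N\alpha_iK_h(x-X_i).
\]
For $x,t\in[-h,1+h]$ and $h\le1/3$, only the terms with $|k|\le1$
contribute to $K_h(x-t)$, so this is the kernel of~\cite{NG}. Since $K_h$
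has integral one over a period,
\begin{equation}\label{area}
\int_0^1F_\alpha=\sum_{i=1}^N\alpha_i .
\end{equation}
The LP-estimator is $\widehat f_N=F_\alpha$, where $\alpha$ is any
minimizer of $\sum_i\alpha_i$ under the following constraints, imposed for
$i=1,\dots,N$ and $m=1,\dots,m_h$, with $m_h=\lfloor1/h\rfloor$:
\begin{align}
&F_\alpha(X_i)+(X_j-X_i)F_\alpha'(X_i)\ge Y_j
   \quad\text{whenever } |X_j-X_i|\le h, \label{cover}\\
&|F_\alpha''(X_i)|\le 2L_\beta K''_{\max}\frac{\log N}{Nh^3},\label{curv}\\
&\sum_{l=1}^N\alpha_l\,\mathbf 1\{(m-1)/m_h\le X_l<m/m_h\}\le C_\alpha h,
   \label{block}\\
&\alpha_i\ge0.\label{pos}
\end{align}
In (\ref{cover}), $(X_j,Y_j)$ runs over the extended sample (see also
Remark~\ref{rem:wrap}). The constant $C_\alpha$ is a parameter, $L_\beta$
is the H\"older constant in A2 below, and $K_{\max}$, $K'_{\max}$,
$K''_{\max}$ are the maxima of $K$, $|K'|$, $|K''|$. The value of the LP is
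denoted by $J_P^*$.

\section{Basic assumptions and preliminary results}\label{sec:prelim}

We work under the following assumptions, all taken from~\cite{NG}.
\begin{itemize}
\item[A1.] $f$ is $1$-periodic and $0<f_{\min}\le f\le f_{\max}<\infty$.
\item[A2.] $f\in C^1(\R)$ and $|f'(x)-f'(u)|\le L_\beta|x-u|^{\beta-1}$ for
$x,u\in\R$, where $1<\beta\le2$ and $L_\beta>0$.
\item[B1.] $K\ge0$, with support $[-1,1]$.
\item[B2.] $\int K(t)\,dt=1$ and $\int tK(t)\,dt=0$.
\item[B3.] $K\in C^4(\R)$.
\item[H.] The numbers $\rho_N=\log N/(Nh^{1+\beta})$ satisfy
\[
0<\rho_-<\liminf_{N\to\infty}\rho_N,\qquad
\limsup_{N\to\infty}\rho_N\le\rho^+<\infty .
\]
\end{itemize}
In particular $h\to0$, $\|K_h^{(k)}\|_\infty=O(h^{-k-1})$ for $k\le4$, and
\begin{equation}\label{taylor}
|f(x+s)-f(x)-sf'(x)|\le L_\beta|s|^\beta/\beta\qquad(x,s\in\R).
\end{equation}

Probability enters only through the next lemma. It is a variant of Lemmas 7
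and~8 of~\cite{NG}, which come from~\cite{GIN}, and it is proved in
Subsection~\ref{sub:prelim}.

\begin{lemma}\label{lem:net}
Let $\ell=\ell_N\to0$ and $d=d_N$ be positive, with
$\ell d=5C_f\log N/N$ and $d\le f_{\min}$ for large $N$. Almost surely, for
all large $N$, every closed interval of length $\ell$ contains an abscissa
$X_j$ of the extended sample with $Y_j\ge f(X_j)-d$.
\end{lemma}

We use it twice. The choice $\ell=h$ shows that every closed interval of
length $h$ contains an $X_j$ with
\begin{equation}\label{high}
Y_j\ge f(X_j)-5C_f\rho_Nh^\beta .
\end{equation}
The choice $d=f_{\min}$ shows that the largest gap $\Delta$ between
consecutive abscissas is $O(\log N/N)$. By H, and because $\beta>1$,
\begin{equation}\label{gap}
\Delta=O(h^{1+\beta}),\qquad \Delta^2h^{-3}=O(h^{2\beta-1})=o(h^\beta).
\end{equation}
From now on we fix an outcome in the event of probability one on which the
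$X_i$ are distinct points of $(0,1)$ and these two conclusions hold for
large $N$. The rest of the argument is deterministic. The $O$ and $o$ terms
are uniform in $x$ and in the vectors $\alpha$ under consideration.

Let $\varphi_1,\dots,\varphi_N$ be the periodic hat functions of the
sample: $\varphi_i$ equals $1$ on $X_i+\Z$, vanishes at the other
abscissas, and is affine between consecutive abscissas. They are
nonnegative and sum to one. The piecewise linear interpolant of a
$1$-periodic function $\psi$ is $I\psi=\sum_i\psi(X_i)\varphi_i$. For
$\psi\in C^2$ it obeys the classical bound
\begin{equation}\label{interp}
\|I\psi-\psi\|_\infty\le\Delta^2\|\psi''\|_\infty/8 .
\end{equation}

\section{Main results}\label{sec:main}

We first recall the assertion of \cite[Theorem~1]{NG}. Write
$C_\beta(\psi)=\int_{-1}^1|t|^\beta|\psi(t)|\,dt$, as in~\cite{GIN}. In
addition to the assumptions above, let
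\begin{equation}\label{NGhyp}
C_\alpha\ge8f_{\max},\quad C_X>\frac{4C_f}{f_{\min}},\quad
\rho_->\frac{f_{\max}}{L_\beta}\,
\frac{C_XK'_{\max}}{10\cdot3^\beta K'_{\max}+3C_\beta(K')}.
\end{equation}
The assertion is that, almost surely,
\begin{equation}\label{NGbound}
\|\widehat f_N-f\|_1\le
\Big(C_{12}\,\rho_-^{-\frac\beta{1+\beta}}
+2C_4\,(\rho^+)^{\frac2{1+\beta}}\Big)
\Big(\frac{\log N}N\Big)^{\frac\beta{1+\beta}}(1+o(1)),
\end{equation}
where, with $q=2C_f/(f_{\min}L_\beta)$,
\begin{align*}
C_{12}&=5f_{\max}C_X\rho^+K_{\max}+10\cdot3^\beta L_\beta K_{\max}
        +3L_\beta C_\beta(K),\\
C_4&=2L_\beta\,q^{\frac\beta{1+\beta}}\rho_-^{-\frac2{1+\beta}}
        +7f_{\max}C_XK'_{\max}\,q^{\frac1{1+\beta}}.
\end{align*}

The right side of (\ref{curv}) equals
$2K''_{\max}\rho_NL_\beta h^{\beta-2}$. The room left by this constraint is
therefore measured by
\[
\theta=2K''_{\max}\liminf_{N\to\infty}\rho_N>0 .
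\]

\begin{theorem}\label{thm}
Assume A1, A2, B1--B3, H and $C_\alpha>f_{\max}$.
\begin{itemize}
\item[(i)] Let $a>0$ satisfy $(2a)^{\beta-2}<\theta$; such an $a$ exists
whenever $\beta<2$ or $\theta>1$. Almost surely, for all large $N$, the LP
has a solution, and every solution satisfies
\begin{equation}\label{main}
\|\widehat f_N-f\|_1\le
\Big(\big[3(1+a)^\beta+2\big]L_\beta+10\,C_f\rho_N\Big)h^\beta .
\end{equation}
In particular, the error is $O\big((\log N/N)^{\beta/(1+\beta)}\big)$.
\item[(ii)] If $\theta>4^{\beta-2}$ and $C_X>4C_f/f_{\min}$, then almost
surely, for all large $N$,
\[
\|\widehat f_N-f\|_1\le C_{12}\,\rho_-^{-\frac\beta{1+\beta}}
\Big(\frac{\log N}N\Big)^{\frac\beta{1+\beta}} .
\]
Thus (\ref{NGbound}) holds, even without the term in $C_4$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The condition $\theta>4^{\beta-2}$ holds for every kernel and every $\beta$
as soon as $\rho_-\ge1/8$. Indeed, two integrations by parts give
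$2=\int_{-1}^1(t^2-\frac14)K''(t)\,dt\le K''_{\max}/2$, so that
$K''_{\max}\ge4$. The proof in \cite{NG} tacitly uses more: its inequality
(112) yields the constraint (\ref{curv}) only if
$\rho_-\ge3/(2\beta)\ge3/4$, which does not follow from (\ref{NGhyp}).
\end{remark}

The cases left out of Theorem~\ref{thm} contain counterexamples to the
printed assertion.

\begin{proposition}\label{prop}
Let $K$ satisfy B1--B3. Suppose that
\begin{itemize}
\item[(a)] $\beta=2$ and $0<\theta\le1$, or
\item[(b)] $1<\beta<2$ and $\theta>0$ is small enough, depending on $\beta$
and $K$.
\end{itemize}
Then there are a frontier, constants and bandwidths with this value of
$\theta$ that satisfy A1, A2, H and (\ref{NGhyp}), and for which
(\ref{NGbound}) fails almost surely. In case (a) with $\theta<1$, the error
does not tend to zero.
\end{proposition}

\section{Conclusions}\label{sec:concl}

The rate of the LP-estimator comes from the covering constraint
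(\ref{cover}), the positivity of the weights and the minimality of the
area. The constraints (\ref{curv}) and (\ref{block}) appear in the proof of
Theorem~\ref{thm} only as conditions that one comparison vector must meet,
so either may be relaxed or deleted. If (\ref{curv}) is deleted, the same
proof gives (\ref{NGbound}) with no condition on $\theta$. If it is kept,
the threshold $\theta>4^{\beta-2}$ is exact for $\beta=2$. For $\beta<2$
the threshold affects only the constant, and we do not claim that its value
is the best possible.

\section{Appendix}

Subsections \ref{sub:prelim}--\ref{sub:thm} contain the whole proof of
Theorem~\ref{thm}. The counterexamples are in Subsection~\ref{sub:prop}.

\subsection{Proof of preliminary results}\label{sub:prelim}

\noindent\textbf{Proof of Lemma \ref{lem:net}.}
Let $m=\lceil2/\ell\rceil$, so that $m\ell\to2$ and $m=O(N)$. Every closed
interval of length $\ell$ contains a cell $[k/m,(k+1)/m]$, $k\in\Z$. Above
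each of the $m$ cells in $[0,1]$, the strip $f(x)-d\le y\le f(x)$ is a
subset of $S$ of area $d/m$. The probability that one of these strips
contains no observation is at most
\[
m\exp\Big(-\frac{Nd}{mC_f}\Big)=mN^{-5/(m\ell)}\le N^{-3/2+o(1)} .
\]
This is summable, and the Borel--Cantelli lemma applies. \qed

\subsection{Upper bound for $J_P^*$}

\begin{lemma}\label{lem:upper}
Under the assumptions of Theorem~\ref{thm}(i), put $r=(1+a)h$ and
$c=3L_\beta r^\beta$. For large $N$, the LP has a solution and
$J_P^*\le C_f+c$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:upper}.}
Define
\[
g(x)=c+\frac1{2ah}\int_{x-ah}^{x+ah}f(u)\,du,\qquad
\alpha_i=\int_0^1g\,\varphi_i .
\]
Then $\alpha_i\ge0$ and $\sum_i\alpha_i=\int_0^1g=C_f+c$. The feasible
vectors with sum at most $C_f+c$ form a compact set, so it suffices to show
that $\alpha$ satisfies (\ref{cover})--(\ref{block}).

\medskip\noindent 1. We compare $F_\alpha$ with
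\[
G(x)=\int_0^1K_h(x-u)g(u)\,du=\int_{-1}^1g(x-ht)K(t)\,dt .
\]
By B1 and B2, $G(x)-c$ is the average of $f(x+s)$ with respect to a centered
probability distribution of $s$ on $[-r,r]$, which does not depend on $x$.
Also, $g''(x)=[f'(x+ah)-f'(x-ah)]/(2ah)$. Hence (\ref{taylor}) and A2 give
\begin{equation}\label{G}
|G-c-f|\le\frac{L_\beta r^\beta}\beta,\quad
|G'-f'|\le L_\beta r^{\beta-1},\quad
|G''|\le L_\beta(2ah)^{\beta-2}.
\end{equation}
For $k=0,1,2$ and $\psi(u)=K_h^{(k)}(x-u)$, the definition of $\alpha$,
followed by (\ref{interp}) and (\ref{gap}), gives
\begin{equation}\label{disc}
F_\alpha^{(k)}(x)-G^{(k)}(x)=\int_0^1g\,(I\psi-\psi)
=O(\Delta^2h^{-k-3})=o(h^{\beta-k}).
\end{equation}

\noindent 2. We check the constraints for large $N$. If $|s|\le h$, then
$|s|\le r$, and (\ref{disc}), (\ref{G}) and (\ref{taylor}) yield
\[
F_\alpha(x)+sF_\alpha'(x)-f(x+s)
\ge c-(1+2/\beta)L_\beta r^\beta-o(h^\beta)>0,
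\]
because $1+2/\beta<3$. As $Y_j\le f(X_j)$, this proves (\ref{cover}). Next,
\[
|F_\alpha''|\le\big((2a)^{\beta-2}+o(1)\big)L_\beta h^{\beta-2},
\]
which proves (\ref{curv}) because $(2a)^{\beta-2}<\theta$. Finally, the hat
functions belonging to one block of (\ref{block}) have sum at most one, and
vanish, modulo~$1$, outside an interval of length $1/m_h+2\Delta$. The
weight of the block is thus at most
\[
(f_{\max}+c)(1/m_h+2\Delta)=(f_{\max}+o(1))h\le C_\alpha h .
\]
\qed

\subsection{Lower bound for the estimator}

\begin{lemma}\label{lem:lower}
For large $N$, every $\alpha$ that satisfies (\ref{cover}), (\ref{pos}) and
$\sum_i\alpha_i\le C_f+1$ also satisfies
$F_\alpha\ge f-(L_\beta+5C_f\rho_N)h^\beta$ everywhere.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:lower}.}
Put $e=F_\alpha-f$ and $\delta=(L_\beta/\beta+5C_f\rho_N)h^\beta$, and
fix~$i$. Each of the intervals $[X_i-h,X_i]$ and $[X_i,X_i+h]$ contains an
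$X_j$ satisfying (\ref{high}). For $s=X_j-X_i$, (\ref{cover}) and
(\ref{taylor}) give
\[
e(X_i)+se'(X_i)\ge Y_j-f(X_j)-L_\beta h^\beta/\beta\ge-\delta .
\]
The left side is affine in $s$. It is at least $-\delta$ at some $s\le0$
and at some $s\ge0$, and therefore at $s=0$. So $e(X_i)\ge-\delta$ for all
$i$, which means that $Ie\ge-\delta$.

The bound on $\sum_i\alpha_i$ gives $\|F_\alpha''\|_\infty=O(h^{-3})$. By
(\ref{interp}) and (\ref{gap}),
\[
\|e-Ie\|_\infty\le\Delta^2\|F_\alpha''\|_\infty/8+\Delta\|f'\|_\infty
=o(h^\beta).
\]
Hence $e\ge-\delta-o(h^\beta)$, and the lemma follows since $1/\beta<1$.
\qed

\subsection{Proof of Theorem \ref{thm}}\label{sub:thm}

By Lemma~\ref{lem:upper}, for large $N$ solutions exist and
Lemma~\ref{lem:lower} applies to each of them. Using (\ref{area}),
\begin{align*}
\|\widehat f_N-f\|_1
&=(J_P^*-C_f)+2\int_0^1\max\{f-\widehat f_N,0\}\\
&\le3L_\beta(1+a)^\beta h^\beta+2(L_\beta+5C_f\rho_N)h^\beta ,
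\end{align*}
which is (i).

For (ii), take $a=2$. A density on $[-1,1]$ has $K_{\max}\ge1/2$, and
$f_{\max}C_X>4C_f$. Therefore
\[
(3^{\beta+1}+2)L_\beta+10\,C_f\rho^+
<5\cdot3^\beta L_\beta+10\,C_f\rho^+\le C_{12}.
\]
For large $N$ the right side of (\ref{main}) is thus at most
$C_{12}h^\beta$, and $h^{1+\beta}\le\log N/(N\rho_-)$ by H. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sub:prop}

By (\ref{block}), every feasible $\alpha$ has $\sum_i\alpha_i\le C_\alpha$,
so $F=F_\alpha$ satisfies $\|F^{(4)}\|_\infty=O(h^{-5})$. Applying
(\ref{interp}) to $F''$, and using (\ref{curv}) and (\ref{gap}), we get
\begin{equation}\label{Fpp}
\|F''\|_\infty\le
\big(2K''_{\max}\rho_N+O(h^{\beta-1})\big)L_\beta h^{\beta-2}.
\end{equation}
We choose frontiers that oscillate too fast for such functions.

Given $\theta$, put $\rho^+=\theta/(2K''_{\max})$ and $\rho_-=\rho^+/2$,
and define $h$ by $\rho_N=\rho^+(1-1/\log N)$. Let $f(x)=3+p(Mx)$, where
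$M$ is a positive integer independent of $N$. The function $p$, specified
below, is $1$-periodic with mean zero, $|p|\le2$, and
$|p'(x)-p'(u)|\le A|x-u|^{\beta-1}$. We may take
\[
f_{\min}=1,\quad f_{\max}=5,\quad C_X=13,\quad C_\alpha=40,\quad
L_\beta=AM^\beta .
\]
Then A1, A2 and H hold, and so does (\ref{NGhyp}) once $M$ is large. The LP
is solvable for large $N$, as one sees by taking $g\equiv6$ in the proof of
Lemma~\ref{lem:upper}.

\medskip\noindent(a) Let $p(x)=1/32-x^2/2$ for $|x|\le1/4$, and
$p(x+1/2)=-p(x)$. Then $A=1$, $L_\beta=M^2$, and
$f''(x)=-M^2\operatorname{sign}\cos(2\pi Mx)$ almost everywhere. Two
integrations by parts and (\ref{Fpp}) show that every feasible $F$
satisfies
\begin{align*}
\|F-f\|_1&\ge\int_0^1(f-F)\cos(2\pi Mx)\,dx
=\int_0^1\frac{F''-f''}{(2\pi M)^2}\cos(2\pi Mx)\,dx\\
&\ge\frac2\pi\cdot\frac{M^2-\|F''\|_\infty}{(2\pi M)^2}
\ge\frac1{2\pi^3}\Big(1-\theta+\frac\theta{\log N}-O(h)\Big).
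\end{align*}
This stays away from zero if $\theta<1$, and is of order $1/\log N$ if
$\theta=1$. In both cases (\ref{NGbound}) fails.

\medskip\noindent(b) Take the Weierstrass function
$p(x)=\sum_{k\ge0}2^{-k\beta}\cos(2\pi2^kx)$. We have
\[
|p'(x)-p'(u)|\le2\pi\sum_{k\ge0}2^{-k(\beta-1)}\min\{2,\,2\pi2^k|x-u|\}
\le A|x-u|^{\beta-1}
\]
with $A=A(\beta)$, by splitting the sum where $2^k|x-u|$ passes $1$. For
large $N$, choose $n=M2^k$ with $\sqrt\theta\le nh<2\sqrt\theta$. Since
$\int_0^1f(x)\cos(2\pi nx)\,dx=\frac12(M/n)^\beta$, testing $f-F$ against
$\cos(2\pi nx)$ and using (\ref{Fpp}) gives
\[
\|F-f\|_1\ge\frac{L_\beta}{2An^\beta}-\frac{\|F''\|_\infty}{(2\pi n)^2}
\ge\Big(\frac{(4\theta)^{-\beta/2}}{2A}-1\Big)L_\beta h^\beta .
\]
Now divide the right side of (\ref{NGbound}) by $L_\beta h^\beta$, and let
first $N\to\infty$ and then $M\to\infty$. As $C_4/L_\beta\to0$, the limit is
\[
2^{\beta/(1+\beta)}\big(10\cdot3^\beta K_{\max}+3C_\beta(K)\big),
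\]
which does not depend on $\theta$. So (\ref{NGbound}) fails if $\theta$ is
small and $M$ is then taken large. \qed

\begin{remark}\label{rem:wrap}\rm
Theorem~\ref{thm} remains true, with a factor $1+o(1)$ in its bounds, if
(\ref{cover}) is imposed only for $j=1,\dots,N$. Lemma~\ref{lem:upper} is
unaffected, and the proof of Lemma~\ref{lem:lower} still applies on
$[2h,1-2h]$. Let $x$ be any other point. By (\ref{high}) and the case $j=i$
of (\ref{cover}), the periodic function $e=\widehat f_N-f$ is at least
$-O(h^\beta)$ at a point of $[x-h,x]$ and at a point of $[x,x+h]$. By
(\ref{Fpp}) and A2, $e'$ varies by $O(h^{\beta-1})$ between these points,
so $e$ differs from its chord by $O(h^\beta)$. Thus $e(x)\ge-O(h^\beta)$,
and the two end intervals add only $O(h^{1+\beta})$ to the bound.
Proposition~\ref{prop} is unchanged.
\end{remark}

\end{document}
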